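# Risk-Averse Multi-Armed Testing by Betting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandoval, Waudby-Smith and Jordan showed that a gambler who samples one of $K$ arms per round can gather evidence against a global null at the same almost-sure rate as an oracle who knows the best arm. We ask whether this survives risk aversion. That is, we judge the wealth $W_n$ by a negative moment $\mathbb E[W_n^{-\theta}]$, which controls the chance of not having rejected by a deadline. With one arm, the universal portfolio is optimal for every $\theta$. With several, log-optimality against all alternatives can force an $e$-process down to the rate of its *worst* arm. We characterize the attainable risk-averse growth rates by a single-letter formula, valid for every weakly closed nonparametric alternative. When exactly one arm is active and its law is known, the oracle can be matched if and only if $\theta$ is at most a critical value, which is $1/K$ for weak effects on a bounded mean. For bounded means we also find the minimax negative moment up to constant factors, and the exact tradeoff between type-I and type-II error exponents over all adaptive designs. The tradeoff has three regimes, and one explicit $e$-process attains all of them.

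## 1 Introduction

Suppose that a trial tests whether any of $K$ doses of a drug is effective, and that each patient's dose is chosen adaptively. Sandoval, Waudby-Smith and Jordan [1] proposed that such a trial be compared with an oracle who knows the best dose. Their algorithm SPRUCE matches the oracle's almost-sure growth rate and, to first order, its expected rejection time. Both criteria describe typical runs. A sponsor with a finite budget also cares about the runs in which an effective dose exists but the evidence stays small.

For a gambler, concern about such runs is risk aversion. With one arm it costs nothing, because the regret bound of the universal portfolio holds on every path. With several arms, an unlucky path also misleads the gambler about where to sample. This raises our question: *how much risk aversion can oracle optimality withstand, and what is optimal beyond that point?* The paper is organized as follows.

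1. Section 2 recalls the setting of [1], defines risk-averse growth rates, and discusses related work.
2. Section 3 shows that log-optimality conflicts with every positive level of risk aversion. It then characterizes the attainable growth rates (Theorem 3.3) and derives the critical risk aversion (Corollary 3.5).
3. Section 4 treats bounded means with one effective arm. It gives finite-sample bounds that match up to constants (Theorem 4.1) and the optimal tail exponent of the rejection time (Theorem 4.2).
4. Section 5 isolates the two pathwise inequalities behind Section 4. The remaining proofs are in Appendix A.

**Notation.** We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version, and $\triangle_d$ for the simplex in $\mathbb R^{d+1}$. The number of pulls of arm $a$ in the first $n$ rounds is $N_a(n)$. Spaces of probability measures carry the weak topology. Unless stated otherwise, $K\ge2$.

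## 2 Preliminaries

### 2.1 Multi-armed testing by betting

Each observation is a vector of $d+1$ $e$-values lying in a set $\mathcal E$.

**Assumption 1.** The set $\mathcal E\subset[0,b]^{d+1}$ is compact, and some $\tilde\lambda\in\triangle_d$ satisfies $\tilde\lambda^\top e=1$ on $\mathcal E$. Whenever $\tilde\lambda_j>0$, the set $\mathcal E$ contains $v_j/\tilde\lambda_j$, where $v_j$ is the $j$th unit vector.

The last condition is an addition to the setting of [1]. It holds in the three mean-testing examples there.

Let $\mathcal M$ be the compact space of laws on $\mathcal E$. A law is *null* if every coordinate has mean at most one. An *instance* is a tuple $\mathbf Q=(Q_1,\dots,Q_K)\in\mathcal M^K$, and the global null says that every $Q_a$ is null.

In round $n$ the statistician chooses an arm $A_n$ and a portfolio $\lambda_n\in\triangle_d$, using past observations and independent randomness. She then observes $E_n\sim Q_{A_n}$. A *betting $e$-process* consists of such a strategy and an adapted process $W$ with
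$$0\le W_n\le \overline W_n:=\prod_{i\le n}\lambda_i^\top E_i .$$
By Ville's inequality, rejecting at $\tau_\alpha=\inf\{n:W_n\ge1/\alpha\}$ is a level-$\alpha$ test.

The Kelly growth rate of a law $R$ is $\ell(R)=\max_\lambda\mathbb E_R\log\lambda^\top E$. We use two classical facts.

- A maximizer $\lambda_R$ satisfies $\mathbb E_R[\lambda^\top E/\lambda_R^\top E]\le1$ for all $\lambda$ [2, Theorem 16.2.2]. This is the numeraire property.
- On every sequence of length $n$ with empirical law $\hat R$, the universal portfolio has log-wealth at least $n\ell(\hat R)-\mathrm{Reg}_n$, where $\mathrm{Reg}_n=\frac d2\log(n+1)+\log2$ [3].

We call $W$ *multi-armed log-optimal* if $\liminf n^{-1}\log W_n\ge\max_a\ell(Q_a)$ almost surely on every instance with a non-null arm. SPRUCE has this property [1, Theorem 3.7].

### 2.2 Risk-averse growth rates

**Definition 2.1.** For $\theta>0$, the *$\theta$-growth rate* of $W$ at time $n$ is
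$$G_n^\theta(W;\mathbf Q)=-\frac1{\theta n}\log\mathbb E_{\mathbf Q}\big[W_n^{-\theta}\big].$$

Thus $\exp(nG_n^\theta)$ is the certainty equivalent of $W_n$ for the utility $w\mapsto-w^{-\theta}$. The statistical meaning comes from Markov's inequality:
$$\mathbb P_{\mathbf Q}(\tau_\alpha>n)\le\alpha^{-\theta}\,\mathbb E_{\mathbf Q}\big[W_n^{-\theta}\big].\tag{1}$$

Define
$$g_\theta(Q)=\sup_{\lambda\in\triangle_d}-\frac1\theta\log\mathbb E_Q\big[(\lambda^\top E)^{-\theta}\big],\qquad g_\theta^\star(\mathbf Q)=\max_a g_\theta(Q_a).$$
Conditioning one round at a time gives $G_n^\theta\le g_\theta^\star$, even for the oracle-history comparators of [1]. We therefore call $g^\star_\theta$ the *oracle rate*. If $K=1$, the universal portfolio has $G_n^\theta\ge g_\theta^\star-\mathrm{Reg}_n/n$ for all $\theta$ and all laws at once.

**Lemma 2.2.**

1. The functions $\ell$ and $g_\theta$ are continuous from $\mathcal M$ to $[0,\log b]$, and $g_\theta\to\ell$ as $\theta\downarrow0$.
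2. $g_\theta(Q)=\min_{R\in\mathcal M}\{\ell(R)+\mathrm{KL}(R\|Q)/\theta\}$.
3. $\ell(R)=\min_{P\text{ null}}\mathrm{KL}(R\|P)$.

These are versions of known dualities [4, 5]. A proof is included for completeness.

### 2.3 Related work

**Remark 2.3 (On the related work of Kartik, Nayyar and Mitra [6]).** This is the closest predecessor of Section 4. The authors test whether one of $K$ components is anomalous, with known laws and a type-I error that decays subexponentially. They find the optimal type-II exponent and second-order terms. For Bernoulli components their exponent is the limit $r\downarrow0$ of the curve in Theorem 4.2.

For two simple hypotheses, Hayashi [7] showed that adaptive sampling does not improve Hoeffding's tradeoff [8]. For several hypotheses, Nitinawarat, Atia and Veeravalli [9] gave upper and lower bounds on the fixed-sample exponent under adaptive control. Degenne [10] showed that fixed-budget tests of a global threshold hypothesis lose a factor $K$ against an oracle design in the worst case. Imbens et al. [11] study power for global nulls through regret bounds. We know of no earlier determination of the full tradeoff when the effective arm is unknown.

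**Remark 2.4 (On the related work of Fan and Glynn [12]).** These authors showed that bandit algorithms tuned for expected regret have heavy regret tails; see also [13, 14]. Proposition 3.2 is a betting counterpart, and uses the same kind of change of measure. For a single stream, Forré [15] shows that expected log-growth alone does not control type-II error.

## 3 Multi-Armed Optimality Under Risk Aversion

We first show that log-optimality gives no protection to a risk-averse gambler. We then determine what can be achieved instead.

**Definition 3.1.** Fix $\theta>0$ and an alternative $\mathcal Q\subset\mathcal M^K$. A function $\gamma:\mathcal Q\to\mathbb R$ is *$\theta$-attainable* if a single betting $e$-process satisfies $\liminf_nG_n^\theta(W;\mathbf Q)\ge\gamma(\mathbf Q)$ for all $\mathbf Q\in\mathcal Q$.

### 3.1 The cost of log-optimality

**Proposition 3.2.** Let $W$ be multi-armed log-optimal. Suppose that every $Q_a$ is non-null and that $\mathrm{KL}(P_a\|Q_a)<\infty$ for some null law $P_a$. Then for every $\theta>0$,
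$$\limsup_{n\to\infty}G_n^\theta(W;\mathbf Q)\le\min_a g_\theta(Q_a).$$

Round-robin sampling with one universal portfolio per arm attains the average of the $g_\theta(Q_a)$. On these instances it therefore beats SPRUCE whenever those rates differ, however small $\theta$ is.

### 3.2 The attainable growth rates

For a Borel probability measure $\pi$ on $\mathcal Q$, let
$$\Psi_\theta(\pi)=\max_a\,\min_{R\in\mathcal M}\Big\{\ell(R)+\frac1\theta\int\mathrm{KL}(R\|Q_a)\,\pi(d\mathbf Q)\Big\}\in[0,\infty].\tag{2}$$
We call the inner minimum the *value of arm $a$* under $\pi$. Here $R$ is a law that the arm might imitate on an unlucky run. The first term is the growth available on that run, and the second measures how improbable the run is.

**Theorem 3.3 (Characterization).** Let $\mathcal Q\subset\mathcal M^K$ be closed, let $\gamma:\mathcal Q\to\mathbb R$ be continuous, and let $\theta>0$. The following are equivalent.

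1. The function $\gamma$ is $\theta$-attainable.
2. Every $\pi$ satisfies $\int\gamma\,d\pi\le\Psi_\theta(\pi)$.
3. Some betting $e$-process satisfies $\liminf_n\inf_{\mathbf Q\in\mathcal Q}\{G_n^\theta(W;\mathbf Q)-\gamma(\mathbf Q)\}\ge0$.

The alternative may be infinite-dimensional and undominated, and it may link the arms in any way.

*Proof sketch.* Necessity follows by running the strategy on the instance formed by the minimizers in (2). For sufficiency, give each candidate instance an account. Credit it with the log-wealth earned, plus $1/\theta$ times the evidence gathered *against that instance*, and charge it $\gamma(\mathbf Q)$ per round. Condition 2 says that for any weighting of the accounts, some arm keeps their average from falling. Exponential weights then keep all accounts nearly nonnegative on every path. Evidence against the true instance is exponentially unlikely, so the negative moment of the wealth is small. Details are in Appendix A.3.

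This is an approachability argument in the sense of Blackwell [16], implemented with exponential weights [17]. Formula (2) resembles the convexified decision-estimation coefficient [18], which governs adversarial regret rates. Here it gives an exact limit.

### 3.3 When the oracle can be matched

For finite alternatives, the answer depends on whether a best arm can hide the existence of a better one.

**Corollary 3.4.** Let $\mathcal Q$ be finite, and suppose that the laws it assigns to any one arm have mutually bounded likelihood ratios. Suppose that each instance has a unique arm $a_{\mathbf Q}$ maximizing $\ell(Q_a)$. Consider the condition
$$Q'_{a_{\mathbf Q}}=Q_{a_{\mathbf Q}}\ \Longrightarrow\ a_{\mathbf Q'}=a_{\mathbf Q}\qquad\text{for all }\mathbf Q,\mathbf Q'\in\mathcal Q.\tag{3}$$
For all sufficiently small $\theta>0$, the oracle rate is $\theta$-attainable if and only if (3) holds.

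Condition (3) says that there are no confusing alternatives in the sense of Graves and Lai [19]. Such alternatives cost only $O(\log n)$ in expected regret. Under risk aversion they cost a positive rate.

Now fix a non-null law $Q$ with $\mathrm{KL}(P\|Q)<\infty$ for some null $P$. Let $\mathcal Q^1$ consist of the instances in which one arm has law $Q$ and the others have arbitrary null laws. For $z\in[0,1]$ define
$$\psi(z)=\min_{R:\,\mathrm{KL}(R\|Q)<\infty}\big\{z\,\mathrm{KL}(R\|Q)+(1-z)\ell(R)\big\}.\tag{4}$$
From now on $z$ and $\theta$ are related by $z=1/(1+\theta)$. By Lemma 2.2, the oracle rate on $\mathcal Q^1$ is $\psi(z)/(1-z)$.

**Corollary 3.5 (Critical risk aversion).** The largest constant that is $\theta$-attainable on $\mathcal Q^1$ is
$$\frac{\min\{\psi(z),\psi(z/K)\}}{1-z}.$$
Let $z_c$ be the smallest positive solution of $\psi(z)=\psi(z/K)$, and put $\theta_c=1/z_c-1$. Then $0<\theta_c<\infty$, and the oracle rate is $\theta$-attainable if and only if $\theta\le\theta_c$.

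## 4 Analyzing the Tail of the Time to Rejection

We specialize to one-sided bounded mean testing [1, Example C.1]. Observations $Y$ lie in $[0,1]$, the null says that every arm has mean at most $\mu_0$, and $E=(1,Y/\mu_0)$. Fix $0<\mu_0<q<1$. The alternative $\mathcal Q^q$ says that one arm has mean at least $q$ and the others are null. The laws are otherwise arbitrary.

Write $P=\mathrm{Ber}(\mu_0)$ and $Q=\mathrm{Ber}(q)$, and let
$$u(y)=y\log\frac q{\mu_0}+(1-y)\log\frac{1-q}{1-\mu_0},\qquad\kappa=-u(0)>0.$$
We have $\ell(\mathrm{Ber}(p))=\mathrm{kl}(p,\mu_0)$ for $p\ge\mu_0$, and $\ell(\mathrm{Ber}(p))=0$ otherwise. Hence (4) becomes the strictly concave Chernoff function
$$\psi(z)=-\log\mathbb E_P\,e^{zu(Y)}.$$
Its minimizer is the Bernoulli law $R_z$ with density $X_z(y)=e^{zu(y)+\psi(z)}$ with respect to $P$. With $x(z)=\mathrm{KL}(R_z\|P)$ and $h(z)=\mathrm{KL}(R_z\|Q)$,
$$\psi(z)=z\,h(z)+(1-z)\,x(z).\tag{5}$$
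The function $x$ increases continuously and strictly from $0$ to $\mathrm{kl}(q,\mu_0)$.

If $q=1-\mu_0$, then $\psi(z)=\psi(1-z)$, so $\theta_c=1/K$ exactly. For any $\mu_0$, we have $\psi(z)/\mathrm{kl}(q,\mu_0)\to z(1-z)$ as $q\downarrow\mu_0$, so $\theta_c\to1/K$.

### 4.1 Following the leader and raising the stake once

> **Algorithm 1.** *Inputs:* $z\in[0,1]$ and probability weights $(w_t)_{t\ge0}$.
>
> 1. In round $n$, pull an arm maximizing $U_a(n-1)$, where $U_a(n)=\sum_{i\le n}\mathbb 1\{A_i=a\}u(Y_i)$.
> 2. Report $W_n^z=\sum_{t\ge0}w_tM_n^{t,z}$, where
> $$M_n^{t,z}=\prod_{i\le t\wedge n}X_{z/K}(Y_i)\prod_{t<i\le n}X_z(Y_i).$$

Each component bets cautiously until time $t$ and then switches to the oracle's bet. By convexity, $X_z(y)\le1+\lambda(y/\mu_0-1)$ with $\lambda=1-X_z(0)\in[0,1]$. A mixture of wealth processes with a common sampling rule is again a wealth process, so $W^z$ is a betting $e$-process.

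The sampling rule is classical in search problems [6, 20, 21]. Mixing over a switching time is a standard device in universal prediction [22].

**Theorem 4.1 (The minimax negative moment).** Let
$$y_t=\exp\{-t\psi(z/K)-(n-t)\psi(z)\},\qquad Z_n=\sum_{t=0}^ny_t.$$
There is $c=c(\mu_0,q,K,\theta)>0$ such that for all $n$,
$$c\,Z_n^{1+\theta}\le\inf_W\sup_{\mathbf Q\in\mathcal Q^q}\mathbb E_{\mathbf Q}\big[W_n^{-\theta}\big]\le\frac{1-\mu_0}{1-q}\,Z_n^{1+\theta}.$$
The infimum may be taken over all sampling rules and all $e$-values $W_n$ for the global null. Algorithm 1 with $w_t=y_t/Z_n$ for $t\le n$ satisfies the upper bound.

The corresponding value for the oracle is $y_0^{1+\theta}$. The ratio of the best certainty equivalent to the oracle's is therefore of the following order.

| Risk aversion | Ratio to the oracle |
|---|---|
| $\theta<\theta_c$ | $1$ |
| $\theta=\theta_c$ | $n^{-(1+\theta_c)/\theta_c}$ |
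| $\theta>\theta_c$ | $\exp\{-n[\psi(z)-\psi(z/K)]/(1-z)\}$ |

Below the threshold, ignorance of the effective arm costs a bounded factor of wealth, however long the trial runs. At the threshold with $q=1-\mu_0$, it costs a factor of order $n^{K+1}$.

### 4.2 The optimal error exponent

Let $\beta_n(r)$ be the infimum of $\sup_{\mathbf Q\in\mathcal Q^q}\mathbb P_{\mathbf Q}(\tau>n)$ over all sampling rules and all tests $\tau$ of level $e^{-nr}$. The tests need not come from betting and may depend on $n$. For the oracle, the optimal exponent is Hoeffding's function $H$, defined by $H(x(z))=h(z)$ [8]. Put $r_-=x(z_c/K)$ and $r_+=x(z_c)$.

**Theorem 4.2 (Three regimes).** For $0<r<\mathrm{kl}(q,\mu_0)$, we have $-n^{-1}\log\beta_n(r)\to J(r)$, where
$$J(r)=\begin{cases}H(r),&r\ge r_+,\\[2pt] H(r_+)+\theta_c\,(r_+-r),&r_-\le r\le r_+,\\[2pt] \frac1KH(r)+\left(1-\frac1K\right)r,&r\le r_-.\end{cases}$$
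The single $e$-process $W_n=\int_0^1W_n^z\,dz$, with $w_t=1/((t+1)(t+2))$, attains $J(r)$ for every such $r$.

The regimes correspond to different ways of failing. For $r\ge r_+$, the likeliest failure finds the effective arm quickly and then sees it underperform, which also happens to the oracle. For $r\le r_-$, all arms look alike throughout the trial. In between, they look alike for an initial fraction of it.

For weak effects the result gives explicit sample sizes. Let $\beta$ be the target type-II error, $L=\log(1/\alpha)$ and $B=\log(1/\beta)$. Solving $nJ(L/n)=B$ and letting $q\downarrow\mu_0$ gives the following.

| Regime | Limit of $n\,\mathrm{kl}(q,\mu_0)$ |
|---|---|
| $B\le L/K^2$ | $(\sqrt L+\sqrt B)^2$ |
| $L/K^2\le B\le(K+1-1/K)L$ | $(K+1)(B+L/K)$ |
| $B\ge(K+1-1/K)L$ | $\big(\sqrt L+\sqrt{KB-(K-1)L}\big)^2$ |

The oracle needs $(\sqrt L+\sqrt B)^2$ in every regime, and round robin needs $K$ times that. In this limit the oracle's sample size is attainable exactly when $\beta\ge\alpha^{1/K^2}$.

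**Remark 4.3 (Unknown effect sizes).** The guarantees above are worst-case over effects of at least a given size. For any $\theta>0$, the oracle rate cannot be attained at all effect sizes at once, even if only one arm is effective.

To see this, choose $q'>\mu_0$ with $\mathrm{kl}(q',\mu_0)<\psi(z)$, and let $\tilde\psi$ be the Chernoff function for $q'$. Put prior mass $1-\varepsilon$ on $(\mathrm{Ber}(q'),P,\dots,P)$ and mass $\varepsilon$ on $(P,Q,P,\dots,P)$. After multiplication by $1-z$, the mean oracle rate is $(1-\varepsilon)\tilde\psi(z)+\varepsilon\psi(z)$. On the same scale, (4) and (5) show that arm 1 has value
$$\tilde\psi((1-\varepsilon)z)\le(1-\varepsilon)\tilde\psi(z)+\varepsilon\,\mathrm{kl}(q',\mu_0).$$
Arm 2 has value $\psi(\varepsilon z)$, which tends to zero with $\varepsilon$, and the other arms have value zero. So condition 2 of Theorem 3.3 fails for small $\varepsilon$.

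## 5 Proof Ingredients for the Sharp Bounds

Let $S_n=\sum_aU_a(n)=\sum_{i\le n}u(Y_i)$. Both lemmas below split the trial into two parts. In the first, the evidence is shared among the $K$ arms. In the second, it goes to one arm.

**Lemma 5.1 (Following the leader).** Under Algorithm 1, for every path, arm $a$ and time $n$, there is $t\in\{0,\dots,n\}$ with
$$U_a(n)\le S_t/K+(S_n-S_t)+\kappa.$$

*Proof.* We first show by induction on $t\ge1$ that $U_a(t)\le U_c(t)+\kappa$ for all $a\ne A_t$ and all $c$. If $c=A_t$, then $c$ was a leader and lost at most $\kappa$, so the claim holds. Otherwise neither score changed in round $t$. The claim is then trivial if $t=1$, and it is the induction hypothesis if $a\ne A_{t-1}$. If $a=A_{t-1}$, then $A_t\ne A_{t-1}$, so
$$U_a(t-1)\le U_{A_t}(t-1)\le U_c(t-1)+\kappa.$$

Now let $t\le n$ be the last round in which an arm other than $a$ was pulled, with $t=0$ if there is none. Averaging the claim over $c$ gives $U_a(t)\le S_t/K+\kappa$. Finally, $U_a(n)=U_a(t)+S_n-S_t$. ∎

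For the lower bounds, fix any sampling rule and a horizon $n$. Let $\mathsf P$ be the law of the history when all arms have law $P$. Let $\mathsf Q^a$ be its law when arm $a$ has law $Q$ instead. The average of the $\mathsf Q^a$ has density
$$\Lambda=\frac1K\sum_ae^{U_a(n)}$$
with respect to $\mathsf P$.

For $0\le t\le n$, let $a_t$ be the first arm maximizing $U_a(t)$. Define a law $\mathsf R_t$ on histories as follows. Up to round $t$, every arm yields $R_{z/K}$. Afterwards, arm $a_t$ yields $R_z$ and the other arms yield $P$. Let $\Gamma_t=\log(d\mathsf R_t/d\mathsf P)$, and let $N\le n-t$ be the number of pulls of $a_t$ after round $t$.

**Lemma 5.2 (Arbitrary sampling rules).** On every binary path,
$$z\log(K\Lambda)\ge\Gamma_t-t\psi(z/K)-N\psi(z).$$

*Proof.* By construction,
$$\Gamma_t=z\big[S_t/K+U_{a_t}(n)-U_{a_t}(t)\big]+t\psi(z/K)+N\psi(z).$$
Since $U_{a_t}(t)\ge S_t/K$, the bracket is at most $U_{a_t}(n)\le\log(K\Lambda)$. ∎

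Splitting a converse into two time periods is the idea behind the straight-line bound of channel coding [23].

## 6 Conclusions

With one arm, a single $e$-process is optimal at every level of risk aversion. With several arms this fails, and Theorem 3.3 describes exactly which growth rates remain available. When one arm has an effect of a prescribed size and the rest are null, the oracle can still be matched up to a sharp threshold.

Two limitations remain. The strategy behind Theorem 3.3 comes from a compactness argument, so we give no convergence rate or efficient implementation for it. For general alternatives, (1) also gives only an achievable error exponent. We have proved the matching converse only in the model of Section 4.

## A Proofs of the Main Results

We use the Gibbs and Donsker–Varadhan formulas [24, Section 1.4]:
$$-\log\mathbb E_Qe^{-f}=\min_R\{\mathbb E_Rf+\mathrm{KL}(R\|Q)\},\qquad\mathrm{KL}(R\|Q)=\sup_{f\in C(\mathcal E)}\{\mathbb E_Rf-\log\mathbb E_Qe^f\}.$$
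The first holds for bounded measurable $f$.

### A.1 Proof of Lemma 2.2

For $\varepsilon\in(0,1)$, the function $\varepsilon+(1-\varepsilon)\lambda^\top e$ is itself a portfolio return. It lies in $[\varepsilon,b]$ and is at least $(1-\varepsilon)\lambda^\top e$. Restricting to such returns changes $\ell$ and $g_\theta$ by at most $-\log(1-\varepsilon)$, uniformly in the law and in $\theta$. It therefore suffices to prove parts 1 and 2 for the restricted problem.

There the log-returns are bounded and jointly continuous in $(\lambda,e)$, which gives part 1. For part 2, apply the Gibbs formula to $\theta$ times the log-return, and exchange $\max_\lambda$ with $\min_R$ by Sion's minimax theorem. All the minimizers involved lie in the compact convex set $\{R:\mathrm{KL}(R\|Q)\le\theta\log(b/\varepsilon)\}$. On that set the objective is concave and continuous in $\lambda$, and convex and lower semicontinuous in $R$.

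For part 3, applying the Donsker–Varadhan formula to the restricted log-returns gives $\ell(R)\le\mathrm{KL}(R\|P)$ for every null $P$. Conversely, let $dP_0=dR/\lambda_R^\top e$. By the numeraire property, $s_j=1-\int e_j\,dP_0\ge0$. The total mass of $P_0$ is $1-\tilde\lambda^\top s$. Hence
$$P=P_0+\sum_{j:\tilde\lambda_j>0}\tilde\lambda_js_j\,\delta_{v_j/\tilde\lambda_j}$$
is a null probability law. Since $P\ge P_0$, we have $\mathrm{KL}(R\|P)\le\ell(R)$. ∎

### A.2 Proof of Proposition 3.2

Fix an arm $a$ and a non-null $R$ with $\mathrm{KL}(R\|Q_a)<\infty$. Let $\mathbf R$ have law $R$ on arm $a$ and $P_c$ on each other arm $c$. Under $\mathbf R$, the ratio
$$\overline W_n\Big/\prod_{i\le n:\,A_i=a}\lambda_R^\top E_i$$
is a nonnegative supermartingale, so it is almost surely bounded. The strong law then gives $\log W_n\le N_a(n)\ell(R)+o(n)$.

Since $\ell(R)>0$, log-optimality forces $N_a(n)/n\to1$ and $n^{-1}\log W_n\to\ell(R)$. The log-likelihood ratio $\Gamma$ of the first $n$ rounds, of $\mathbf R$ against $\mathbf Q$, is therefore $n\,\mathrm{KL}(R\|Q_a)+o(n)$ almost surely. Consequently,
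$$\mathbb E_{\mathbf Q}W_n^{-\theta}\ge\mathbb E_{\mathbf R}\big[W_n^{-\theta}e^{-\Gamma}\big]\ge\exp\{-n\theta\ell(R)-n\,\mathrm{KL}(R\|Q_a)-o(n)\}.$$

It remains to check that the infimum in Lemma 2.2(2) is unchanged when restricted to non-null laws. If its minimizer $R$ is null, put $R_s=(1-s)R+sQ_a$. Let $s_0<1$ be the largest $s\in[0,1]$ for which $R_s$ is null. As $s\downarrow s_0$ we have $\ell(R_s)\to0$, while $\mathrm{KL}(R_s\|Q_a)\le\mathrm{KL}(R\|Q_a)$ by convexity. ∎

### A.3 Proof of Theorem 3.3

Clearly 3 implies 1.

**1 implies 2.** We may assume $\Psi_\theta(\pi)<\infty$. Let $R_a$ attain the value of arm $a$, and let $\mathbf R=(R_1,\dots,R_K)$. For $\pi$-almost every $\mathbf Q$, all the divergences $\mathrm{KL}(R_a\|Q_a)$ are finite. For such $\mathbf Q$, a change of measure and Jensen's inequality give
$$\log\mathbb E_{\mathbf Q}W_n^{-\theta}\ge-\theta\,\mathbb E_{\mathbf R}\log\overline W_n-\sum_a\mathbb E_{\mathbf R}[N_a(n)]\,\mathrm{KL}(R_a\|Q_a).$$
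Also $\mathbb E_{\mathbf R}\log\overline W_n\le\sum_a\mathbb E_{\mathbf R}[N_a(n)]\,\ell(R_a)$. Take a subsequence along which $\mathbb E_{\mathbf R}[N_a(n)]/n\to p_a$ for all $a$. It does not depend on $\mathbf Q$. Then
$$\gamma(\mathbf Q)\le\sum_ap_a\{\ell(R_a)+\mathrm{KL}(R_a\|Q_a)/\theta\}.$$
Integrating against $\pi$ gives 2.

**2 implies 3.** Fix $\varepsilon>0$.

*Step 1: reduction to finitely many test functions.* Let $f_1=0,f_2,\dots$ be dense in $C(\mathcal E)$, and put
$$\mathrm{KL}_k(R\|Q)=\max_{j\le k}\{\mathbb E_Rf_j-\log\mathbb E_Qe^{f_j}\}.$$
These functions are nonnegative and jointly continuous, and they increase to $\mathrm{KL}$. Define $\Psi^{(k)}$ by (2) with $\mathrm{KL}_k$ in place of $\mathrm{KL}$. It is continuous in $\pi$.

On a compact space, the minima of an increasing sequence of continuous functions converge to the minimum of the limit. With monotone convergence, this gives $\Psi^{(k)}\uparrow\Psi_\theta$. The increasing open sets $\{\pi:\Psi^{(k)}(\pi)>\int\gamma\,d\pi-\varepsilon\}$ therefore cover the compact space of priors. So one of them is the whole space. Fix that $k$ and define the score
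$$s(a,R;\mathbf Q)=\ell(R)+\mathrm{KL}_k(R\|Q_a)/\theta-\gamma(\mathbf Q).$$
For every $\pi$ there is then an arm $a$ with
$$\int s(a,R;\mathbf Q)\,\pi(d\mathbf Q)\ge-\varepsilon\quad\text{for all }R\in\mathcal M.\tag{6}$$

*Step 2: the strategy.* The score is uniformly continuous and is bounded in absolute value by some $C>0$. Choose a finite $\mathcal Q_0\subset\mathcal Q$ such that each $s(\cdot,\cdot;\mathbf Q)$ is uniformly within $\varepsilon$ of $s(\cdot,\cdot;\mathbf Q')$ for some $\mathbf Q'\in\mathcal Q_0$. Let $\eta=\min\{1/C,\varepsilon/C^2\}$, and choose $m$ with $\theta\,\mathrm{Reg}_m+\log k\le\theta\varepsilon m$.

Divide time into blocks of length $m$. In block $j$:

1. Form the prior $\pi_j(\mathbf Q')\propto\exp\{-\eta\sum_{i<j}s_i(\mathbf Q')\}$ on $\mathcal Q_0$.
2. Choose an arm $a_j$ satisfying (6) for $\pi_j$.
3. Pull it $m$ times, betting with a fresh universal portfolio.
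4. Set $s_j(\mathbf Q)=s(a_j,\hat R_j;\mathbf Q)$, where $\hat R_j$ is the empirical law of the block.

Let $W$ be the resulting wealth.

*Step 3: a pathwise bound.* Let $\Phi_j=\sum_{\mathbf Q'\in\mathcal Q_0}\exp\{-\eta\sum_{i\le j}s_i(\mathbf Q')\}$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, inequality (6) gives
$$\Phi_j/\Phi_{j-1}\le1+\eta\varepsilon+\eta^2C^2\le e^{2\eta\varepsilon}.$$
Hence, after $M$ blocks, every path and every $\mathbf Q\in\mathcal Q$ satisfy
$$\sum_{j\le M}s_j(\mathbf Q)\ge-3\varepsilon M-c_0,\qquad c_0=\eta^{-1}\log|\mathcal Q_0|.$$
Combining this with $\log W_{mM}\ge\sum_{j\le M}\{m\ell(\hat R_j)-\mathrm{Reg}_m\}$ gives
$$-\theta\log W_{mM}\le\sum_{j\le M}m\,\mathrm{KL}_k(\hat R_j\|Q_{a_j})-\theta mM(\gamma(\mathbf Q)-3\varepsilon)+\theta M\,\mathrm{Reg}_m+\theta mc_0.$$

*Step 4: expectations.* Under $\mathbf Q$ and given the earlier blocks, $\exp\{m\,\mathrm{KL}_k(\hat R_j\|Q_{a_j})\}$ is a maximum of $k$ nonnegative variables of mean one. Its conditional mean is thus at most $k$. An incomplete block multiplies the wealth by at least $e^{-\mathrm{Reg}_m}$, and $\gamma$ is bounded. So for some $C_\varepsilon\ge1$,
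$$\mathbb E_{\mathbf Q}W_n^{-\theta}\le C_\varepsilon\exp\{-\theta n(\gamma(\mathbf Q)-4\varepsilon)\}\quad\text{for all }n\text{ and all }\mathbf Q\in\mathcal Q.$$

*Step 5: removing $\varepsilon$.* For $i=1,2,\dots$, run a fresh copy of the strategy with $\varepsilon=1/i$ for $T_i\ge i(1+\log C_{1/i}+\log C_{1/(i+1)})$ rounds. The stages are independent, so their bounds multiply. If round $n$ lies in stage $I\ge2$, then
$$\sum_{i\le I}\log C_{1/i}\le\sum_{i<I}T_i/i=o(n).$$
The accumulated errors $4\varepsilon$ also total $o(n)$. Neither term depends on $\mathbf Q$. ∎

### A.4 Proof of Corollary 3.4

By Lemma 2.2(1), for small $\theta$ each $a_{\mathbf Q}$ is also the unique maximizer of $g_\theta(Q_a)$.

Suppose that (3) holds. Choose $\delta>0$ so that distinct laws assigned to the same arm are at least $2\delta$ apart in total variation. Assume also that $\theta\le2\delta^2/(|\mathcal Q|\log b)$. Given $\pi$, let $\mathbf Q$ be a mode of $\pi$, let $a=a_{\mathbf Q}$, and fix $R$. Put
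$$V(\mathbf Q')=\ell(R)+\mathrm{KL}(R\|Q'_a)/\theta\ge0.$$

If $R$ is at distance at least $\delta$ from $Q_a$, Pinsker's inequality gives $\pi(\mathbf Q)V(\mathbf Q)\ge\log b$. Otherwise, Pinsker's inequality gives $V(\mathbf Q')\ge\log b$ whenever $Q'_a\ne Q_a$, while (3) gives $V(\mathbf Q')\ge g_\theta(Q_a')=g_\theta^\star(\mathbf Q')$ whenever $Q'_a=Q_a$. In both cases $\int V\,d\pi\ge\int g_\theta^\star\,d\pi$, and Theorem 3.3 applies.

Suppose instead that (3) fails for $\mathbf Q,\mathbf Q'$. Then $g_\theta^\star(\mathbf Q')>g_\theta^\star(\mathbf Q)$. Let $\pi=(1-\varepsilon)\delta_{\mathbf Q}+\varepsilon\delta_{\mathbf Q'}$. Arm $a_{\mathbf Q}$ has value $g_\theta^\star(\mathbf Q)$. Any other arm $c$ has value at most $g_\theta(Q_c)+O(\varepsilon)$, as one sees by inserting the minimizer for $Q_c$ and using the bounded likelihood ratios. For small $\varepsilon$, therefore, $\Psi_\theta(\pi)=g_\theta^\star(\mathbf Q)<\int g_\theta^\star\,d\pi$. ∎

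### A.5 Proof of Corollary 3.5

The function $\psi$ is concave, as a minimum of affine functions. It is positive on $(0,1)$ because $Q$ is non-null. Taking $R=P$ and $R=Q$ in (4) shows that it vanishes continuously at $0$ and $1$.

The set $\mathcal Q^1$ is closed. Under any prior on it, some arm $a$ has law $Q$ with probability $p\ge1/K$. By Lemma 2.2(3),
$$\int\mathrm{KL}(R\|Q_a)\,d\pi\ge p\,\mathrm{KL}(R\|Q)+(1-p)\ell(R).$$
Since $1/\theta=z/(1-z)$, the value of this arm is at least $\psi(pz)/(1-z)$. By concavity, $\psi(pz)\ge\min\{\psi(z),\psi(z/K)\}$. Theorem 3.3 gives attainability.

Conversely, no attainable constant exceeds the oracle rate $\psi(z)/(1-z)$. Let $R$ attain $\psi(z/K)$, and let $P'$ be null with $\mathrm{KL}(R\|P')=\ell(R)$. Consider the uniform prior on the $K$ instances with one arm $Q$ and all other arms $P'$. Inserting $R$ in (2) shows that every arm has value at most $\psi(z/K)/(1-z)$.

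Finally, the slope of the chord of $\psi$ over $[z/K,z]$ is continuous and nonincreasing in $z$. It is positive for small $z$ and negative near $1$. So $\psi(z)\le\psi(z/K)$ exactly when $z\ge z_c$, and $0<z_c<1$. ∎

### A.6 Proof of Theorem 4.1

**Upper bound.** Let $a$ be the effective arm and let $\zeta\in[0,1]$. The function $e^{\zeta u(y)}$ is convex and nondecreasing in $y$, so on a null arm its mean is at most $\mathbb E_Pe^{\zeta u}=e^{-\psi(\zeta)}$. The function $e^{(\zeta-1)u(y)}$ is convex and nonincreasing, so on arm $a$ its mean is at most $\mathbb E_Qe^{(\zeta-1)u}=e^{-\psi(\zeta)}$. Therefore, for deterministic $\zeta_1,\dots,\zeta_n\in[0,1]$,
$$\mathbb E_{\mathbf Q}\exp\Big\{\sum_{i\le n}\zeta_iu(Y_i)-U_a(n)\Big\}\le\exp\Big\{-\sum_{i\le n}\psi(\zeta_i)\Big\}.\tag{7}$$

For $t\le n$, let $\zeta_i^t=z/K$ if $i\le t$ and $\zeta_i^t=z$ otherwise. Since $-\theta z=z-1$,
$$(M_n^{t,z})^{-\theta}=y_t^\theta\exp\Big\{\sum_{i\le n}\zeta_i^tu(Y_i)-S_t/K-(S_n-S_t)\Big\}.$$
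We have $W_n^z\ge w_tM_n^{t,z}$ for the $t$ supplied by Lemma 5.1. Bounding that single term by the sum over all $t$ gives, on every path,
$$(W_n^z)^{-\theta}\le e^\kappa\sum_{t=0}^nw_t^{-\theta}y_t^\theta\exp\Big\{\sum_{i\le n}\zeta_i^tu(Y_i)-U_a(n)\Big\}.$$
By (7),
$$\mathbb E_{\mathbf Q}\big[(W_n^z)^{-\theta}\big]\le e^\kappa\sum_{t=0}^nw_t^{-\theta}y_t^{1+\theta}.\tag{8}$$
With $w_t=y_t/Z_n$ the right side is $e^\kappa Z_n^{1+\theta}$, and $e^\kappa=(1-\mu_0)/(1-q)$.

**Lower bound.** We may assume that $W_n>0$ almost surely under $\mathsf P$, since otherwise the negative moments are infinite. We have $\mathbb E_{\mathsf P}W_n\le1$ and $\Lambda^z=(\Lambda W_n^{-\theta})^zW_n^{1-z}$. Hölder's inequality therefore gives
$$\max_a\mathbb E_{\mathsf Q^a}W_n^{-\theta}\ge\mathbb E_{\mathsf P}[\Lambda W_n^{-\theta}]\ge\big(\mathbb E_{\mathsf P}\Lambda^z\big)^{1+\theta}.$$
Lemma 5.2 and $\psi\ge0$ give $(K\Lambda)^z\ge\max_ty_te^{\Gamma_t}$.

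Let $\rho<1$ be the larger of the Hellinger affinities of $R_{z/K}$ with $P$ and with $R_z$. Fix $t<t'$. In each round $i$ with $t<i\le t'$, the observation has conditional law $R_{z/K}$ under $\mathsf R_{t'}$, and conditional law $P$ or $R_z$ under $\mathsf R_t$. Successive conditioning gives
$$\mathbb E_{\mathsf P}\,e^{(\Gamma_t+\Gamma_{t'})/2}\le\rho^{t'-t}.$$

Choose an integer $k$ with $\rho^k\le1/3$. Some residue class $\mathcal T\subset\{0,\dots,n\}$ modulo $k$ has $\sum_{t\in\mathcal T}y_t\ge Z_n/k$. Nonnegative numbers satisfy $\max_t\xi_t\ge\sum_t\xi_t-\sum_{t<t'}\sqrt{\xi_t\xi_{t'}}$. Using this and $\sqrt{y_ty_{t'}}\le(y_t+y_{t'})/2$,
$$\mathbb E_{\mathsf P}\max_{t\in\mathcal T}y_te^{\Gamma_t}\ge\sum_{t\in\mathcal T}y_t-\sum_{t<t'\in\mathcal T}\sqrt{y_ty_{t'}}\,\rho^{t'-t}\ge\Big(1-\frac{\rho^k}{1-\rho^k}\Big)\sum_{t\in\mathcal T}y_t\ge\frac{Z_n}{2k}.$$
The lower bound follows with $c=K^{-1}(2k)^{-(1+\theta)}$. ∎

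### A.7 Proof of Theorem 4.2

Given $r$, choose $z\in(0,1)$ and $\omega\in[0,1]$ as follows.

- If $r\ge r_+$, take $\omega=0$ and $z\ge z_c$ with $x(z)=r$.
- If $r_-\le r\le r_+$, take $z=z_c$ and $\omega$ with $\omega r_-+(1-\omega)r_+=r$.
- If $r\le r_-$, take $\omega=1$ and $z\le z_c$ with $x(z/K)=r$.

In each case, using (5),
$$\omega\,x(z/K)+(1-\omega)\,x(z)=r,\tag{9}$$
$$\omega\,\psi(z/K)+(1-\omega)\,\psi(z)=\min\{\psi(z),\psi(z/K)\}=zJ(r)+(1-z)r.\tag{10}$$
The choices agree at $r_\pm$, so $J$ is continuous.

**Achievability.** The map $\zeta\mapsto\log M_n^{t,\zeta}$ is $c_1n$-Lipschitz, with $c_1=2\max|u|$. Integrating over an interval of length $1/n$ containing $z$ gives $W_n\ge e^{-c_1}W_n^z/n$. By (1), (8) and (10), with $\alpha=e^{-nr}$ and uniformly over $\mathcal Q^q$,
$$\mathbb P_{\mathbf Q}(\tau_\alpha>n)\le n^{O(1)}\exp\Big\{n\theta r-\frac nz\min\{\psi(z),\psi(z/K)\}\Big\}=n^{O(1)}e^{-nJ(r)}.$$

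**Converse.** Take any sequence of sampling rules and tests of level $e^{-nr}$, and let $F=\{\tau>n\}$. Fix $r'\in(0,r)$, choose $(z,\omega)$ for $r'$ as above, and put $t=\lfloor\omega n\rfloor$.

Under $\mathsf R_t$, the difference $\Gamma_t-t\,x(z/K)-N\,x(z)$ is a sum of $n$ bounded martingale differences. It is therefore $o_P(n)$, uniformly over sampling rules. By (9), $\Gamma_t\le nr'+o_P(n)$. With $\bar r=(r+r')/2$,
$$\mathsf R_t(F^c)\le\mathsf R_t(\Gamma_t>n\bar r)+e^{n\bar r}\,\mathsf P(F^c)\to0.$$

Next, Lemma 5.2 gives
$$z\{\log(K\Lambda)-\Gamma_t\}\ge-t\{\psi(z/K)-(1-z)x(z/K)\}-N\{\psi(z)-(1-z)x(z)\}-o_P(n).$$
By (5), the expression multiplying $-N$ equals $zh(z)\ge0$, so we may replace $N$ by $n-t$. By (9) and (10), the right side then equals $-nzJ(r')-o_P(n)$. Hence
$$\max_a\mathsf Q^a(F)\ge\mathbb E_{\mathsf P}[\Lambda\mathbb 1_F]=\mathbb E_{\mathsf R_t}\big[\Lambda e^{-\Gamma_t}\mathbb 1_F\big]\ge e^{-nJ(r')-o(n)}.$$
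Letting $r'\uparrow r$ completes the proof. ∎
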